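\documentclass[peerreview, 11pt]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,bm,amsthm,amssymb}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\begin{document}

\title{Improving the Sphere-Packing Bound for Checksum Permutation Codes in the Cayley Metric and Kendall $\tau$-Metric}
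\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A \textit{checksum code} is the set of all permutations $\bpi\in\cS_n$, possibly of a prescribed sign, on which a sum $\sum_i f(i,\pi_i)$ takes a prescribed value. Here $f$ is any function into any finite abelian group. For fixed $t$, the sphere-packing bound allows a code correcting $t$ transpositions to have order $n!/n^{2t}$ words. We prove that a checksum code has only
\[ O_t\left(\frac{n!}{n^{3t}}\right) \]
words, and that this remains true for list decoding with any fixed list size. The bound has the right order for $t=1$, and for every $t$ once the list size is a sufficiently large constant. A polynomial saving over sphere packing persists for every $t$-transposition-correcting code that fills a constant fraction of a checksum code. For $t$ adjacent transpositions, we show that the largest checksum code has size $\Theta_t(n!/n^{2t})$, the order of the Gilbert--Varshamov bound. The problem for unrestricted codes in the Cayley metric remains open.
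\end{abstract}

\section{Introduction}

Codes whose words are permutations go back to Slepian~\cite{slepian}, and rank modulation for flash memories has renewed interest in them~\cite{jiang,barg}. Two basic errors are the exchange of two arbitrary entries and the exchange of two neighbouring entries. They give rise to the Cayley metric and the Kendall $\tau$-metric. Write $C(n,d)$ and $K(n,d)$ for the largest sizes of codes of length $n$ and minimum distance at least $d$ in these metrics.

For a fixed number $t$ of errors, the Gilbert--Varshamov (GV) bound and the sphere-packing bound differ by a power of $n$ in both metrics. Nguyen~\cite{nguyen} gained a factor $\log n$ over the two GV bounds by counting triangles. In the Kendall $\tau$-metric, the codes of Barg and Mazumdar~\cite{barg} show that sphere packing gives the right order, $K(n,2t+1)=\Theta_t(n!/n^t)$. In the Cayley metric, the best exponents we know of are
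\begin{equation}\label{eq:known}
\Omega_t\left(\frac{n!}{n^{4t-1}}\right)\le C(n,2t+1)\le O_t\left(\frac{n!}{n^{2t}}\right).
\end{equation}
The lower bound comes from the algebraic codes of Hamming distance $4t+1$ due to Jin~\cite{jin} and to Micheli and Neri~\cite{micheli}. The upper bound is sphere packing. Abiad, Jaramillo-Velez, Morris and Rosenthal~\cite{abiad} recently improved it for some small lengths by spectral methods.

The codes behind the lower bound in \eqref{eq:known} are obtained by fixing a sum $\sum_i f(i,\pi_i)$ in an abelian group, which is the analogue for permutations of a system of parity checks. It is natural to ask whether a better group or a better function $f$ could reach the sphere-packing exponent, as BCH codes do for binary words. In this paper we show that no choice can. Such a \textit{checksum code} needs redundancy $3t\log_2 n-O_t(1)$, where sphere packing asks for $2t\log_2 n-O_t(1)$. In particular, the known code correcting one transposition is optimal in this class up to a constant factor, and for every $t$ the exponent $3t$ is exact for decoding with lists of sufficiently large constant size. In the Kendall $\tau$-metric we determine the order of the largest checksum code for every fixed distance.

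One may try to repair a checksum code by discarding some words, or by colouring its words and keeping one colour. En Gad~\cite{engad} recently used both steps, starting from a linear hash, to improve the GV exponent for deletion codes. We show that no repair which keeps a constant fraction of a checksum code can reach the sphere-packing exponent in the Cayley metric. Our results do not improve \eqref{eq:known} for unrestricted codes.

The exponent $3t$ has a simple source. A linear code over $\bbF_q$ that corrects $t$ transpositions in \textit{all} words must distinguish about $n^{2t}q^t$ error vectors. The bound of Cilleruelo and Timmons~\cite{cilleruelo} for $k$-fold Sidon sets rests on a related count. Our problem differs in two ways. The function $f$ need not be linear in either argument, and two errors with the same syndrome are harmless unless they can occur at the same received permutation. We handle these points with a Fourier estimate in the style of Hal\'asz~\cite{halasz}, an absorption argument in the spirit of~\cite{rrs}, and a weighted form of the spread decomposition of Kupavskii and Zakharov~\cite{kz}. The matching list-decodable codes use the random algebraic method of Bukh and Conlon~\cite{bukh}.

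Section~\ref{sec:results} contains the definitions and the statements. Section~\ref{sec:tools} translates transpositions into rectangles in the array $f$ and proves three lemmas about them. The theorems are deduced in Section~\ref{sec:proof}.

\section{Basic Notation and Statement of Results}\label{sec:results}

We write $[n]=\{1,\dots,n\}$ and $\bpi=(\pi_1,\dots,\pi_n)$ for an element of the symmetric group $\cS_n$. Composition is from right to left, so $\bpi\circ(i\,j)$ is $\bpi$ with the entries in positions $i$ and $j$ exchanged. This operation is a \textit{transposition}, and it is \textit{adjacent} if $|i-j|=1$.

\begin{definition}
The Cayley distance $d_C(\bpi,\bsigma)$ is the length of a shortest sequence of transpositions leading from $\bpi$ to $\bsigma$. The Kendall $\tau$-distance $d_K(\bpi,\bsigma)$ is the same quantity for adjacent transpositions. In either metric, a code $\cC\subseteq\cS_n$ is \textit{$(t,L)$-list-decodable} if every ball of radius $t$ contains at most $L$ codewords.
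\end{definition}

A code is $(t,1)$-list-decodable exactly when its minimum distance is at least $2t+1$. Balls of radius $t$ have size $\Theta_t(n^{2t})$ in the Cayley metric and $\Theta_t(n^t)$ in the Kendall $\tau$-metric.

\begin{definition}
Let $G$ be a finite abelian group and let $f:[n]\times[n]\to G$ be any function. The associated \textit{checksum} is
\[ F(\bpi)=\sum_{i=1}^n f(i,\pi_i). \]
A \textit{checksum code} is a set $\{\bpi\in\cS_n:F(\bpi)=g\}$ with $g\in G$, or the set of its members of one prescribed sign. Let $C^+(n,d)$ and $K^+(n,d)$ be the largest sizes of checksum codes of minimum distance at least $d$ in the two metrics.
\end{definition}

The group may depend on $n$ and may be arbitrarily large. By taking products of groups, the definition covers any number of simultaneous checksums. We first record what Reed--Solomon checks give. The first bound is of the kind found in~\cite{jin,micheli}.

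\begin{proposition}\label{prop:RS}
For fixed $t\ge1$,
\[ C^+(n,2t+1)\ge\Omega_t\left(\frac{n!}{n^{4t-1}}\right)\quad\text{and}\quad K^+(n,2t+1)\ge\Omega_t\left(\frac{n!}{n^{2t}}\right). \]
\end{proposition}
\begin{IEEEproof}
Work modulo a prime $q$ with $n<q\le2n$. In the Cayley metric, fix the most frequent value of $(\sum_i i^s\pi_i)_{1\le s\le4t-1}$. The sum with $s=0$ is constant on $\cS_n$. Two permutations at distance at most $2t$ differ in at most $4t$ entries. If their sums agree, they are equal, because Vandermonde matrices are invertible.

In the Kendall $\tau$-metric, an adjacent transposition changes just one prefix sum $P_j=\pi_1+\dots+\pi_j$. The same argument applies to $(\sum_j j^sP_j)_{0\le s\le2t-1}$, which is a checksum.
\end{IEEEproof}

Our main result improves the sphere-packing bound for checksum codes by a factor of order $n^t$.

\begin{theorem}\label{thm:main}
Fix $t,L\ge1$. Every checksum code $\cC\subseteq\cS_n$ that is $(t,L)$-list-decodable in the Cayley metric satisfies
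\[ |\cC|\le O_{t,L}\left(\frac{n!}{n^{3t}}\right). \]
This order is attained if $t=1$, and also if $L\ge L_0(t)$, where $L_0(t)$ depends only on $t$. In particular,
\[ C^+(n,2t+1)\le O_t\left(\frac{n!}{n^{3t}}\right)\quad\text{and}\quad C^+(n,3)=\Theta\left(\frac{n!}{n^3}\right). \]
\end{theorem}

In the next theorem the checksum code itself need not correct any error, and its subcode may be selected by any rule.

\begin{theorem}\label{thm:dense}
Fix integers $t\ge1$ and $k\ge2$ and a real number $\eta>1/k$. If a checksum code $\cC\subseteq\cS_n$ has a subset of size at least $\eta|\cC|$ with minimum Cayley distance at least $2t+1$, then
\[ |\cC|\le O_{t,k,\eta}\left(n!\left(\frac{\log n}{n}\right)^{2t+\frac{t}{2k-3}}\right). \]
\end{theorem}

For $k=2$ the exponent is again $3t$. For every fixed $\eta>0$, a suitable $k$ gives an exponent larger than $2t$. In the Kendall $\tau$-metric, the second bound of Proposition~\ref{prop:RS} turns out to be sharp.

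\begin{theorem}\label{thm:kendall}
For fixed $t\ge1$,
\[ K^+(n,2t+1)=\Theta_t\left(\frac{n!}{n^{2t}}\right). \]
\end{theorem}

Thus, at odd Kendall distances, checksum codes cannot even achieve the logarithmic gain of~\cite{nguyen}. Prescribing the sign raises a minimum distance $2t+1$ to $2t+2$ in either metric and costs at most a factor $2$. So all our estimates for $C^+$ and $K^+$ also hold at distance $2t+2$.

\section{Additive Perspective}\label{sec:tools}

\subsection{Rectangles, moves and fans}

We call $(u,a)\in[n]^2$ the \textit{cell} in row $u$ and column $a$, and we say that $\bpi$ \textit{contains} it if $\pi_u=a$. A \textit{line} is a row or a column. A \textit{matching} is a set of cells, no two on a common line.

A \textit{rectangle} is a quadruple $(u,v,a,b)$ with $u\ne v$ and $a\ne b$. Its \textit{source cells} are $(u,a),(v,b)$, and its \textit{target cells} are $(u,b),(v,a)$. If $\bpi$ contains the source cells, then $\bpi\circ(u\,v)$ contains the target cells, and the checksum changes by
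\[ R(u,v,a,b)=f(u,b)+f(v,a)-f(u,a)-f(v,b). \]
We use this formula on all of $[n]^4$. It gives $0$ when $u=v$ or $a=b$. The following identities are immediate:
\begin{equation}\label{eq:diff}
\begin{aligned}
R(u',v,a,b)-R(u,v,a,b)&=R(u',u,a,b),\\
R(u,v',a,b)-R(u,v,a,b)&=R(v,v',a,b),\\
R(u,v,a',b)-R(u,v,a,b)&=R(u,v,a',a),\\
R(u,v,a,b')-R(u,v,a,b)&=R(u,v,b,b').
\end{aligned}
\end{equation}
So two rectangles that differ in exactly one coordinate have a \textit{difference rectangle}, whose cells are among theirs. It inherits both columns if a row was changed, and both rows if a column was changed. Its two source cells lie on different inherited lines, and so do its two target cells.

A \textit{move} is a sequence $x=(x_1,\dots,x_t)$ of rectangles, no two sharing a line. Its \textit{label} is $Z(x)=\sum_jR(x_j)$. The \textit{label classes} of a set of moves are its nonempty intersections with the fibres of $Z$.

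\begin{definition}
A \textit{$k$-fan} consists of $k$ moves $M^1,\dots,M^k$ with the same label, whose sets of source cells are pairwise different and together form a matching. Let $S_l$ be the matching obtained from this union by replacing the source cells of $M^l$ by its target cells.
\end{definition}

Suppose that $\bsigma$ contains all source cells of a $k$-fan. Applying each move separately to $\bsigma$ gives $k$ distinct permutations $\bpi^1,\dots,\bpi^k$. They have the same checksum and the same sign, and they lie in the Cayley ball of radius $t$ about $\bsigma$. If each rectangle has two adjacent rows, they also lie in the Kendall ball of radius $t$. The map $\bsigma\mapsto\bpi^l$ is a bijection onto the set of permutations containing $S_l$. Therefore \textit{if one word of a checksum code contains $S_1$, then the code has $k$ words in one ball}.

We look for fans inside a \textit{frame of size $m$}. This is a choice of pairwise disjoint sets of rows $U_j,V_j$ and pairwise disjoint sets of columns $A_j,B_j$, for $j\in[t]$, all of size $m$. It defines the set of moves
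\[ X_C=\prod_{j=1}^t(U_j\times V_j\times A_j\times B_j),\qquad |X_C|=m^{4t}. \]
If $V_j=U_j+1$ for all $j$, let $X_K$ be the subset of $X_C$ given by $v_j=u_j+1$ for all $j$. Then $|X_K|=m^{3t}$. Below, $Y$ denotes either $X_C$ or $X_K$.

\subsection{Two properties of large checksum codes}

Although $G$ may be huge, a single large fibre of $F$ forces many moves to share their labels.

\begin{lemma}\label{lem:labels}
Fix $t\ge1$ and $\kappa>0$, and let $n$ be sufficiently large. Suppose that $F$ takes some value at least $\delta n!$ times, where $\delta\ge n^{-3t}$. Consider a frame of size $m\ge\kappa n$. Then every $Y_0\subseteq Y$ with $|Y_0|\ge\frac34|Y|$ has a subset $Y'$ with $|Y'|\ge\frac12|Y|$ all of whose label classes have size at least $\delta|Y|/32$.
\end{lemma}
\begin{IEEEproof}
For a character $\chi$ of $G$, put $\beta(\chi)=\E_{x\in[n]^4}|1-\chi(R(x))|$. Let $\gamma=\kappa^2/(32t)$ and $\Xi=\{\chi:\beta(\chi)\le\gamma\}$. We first show that $|\Xi|\ge\delta|G|/2$.

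Let $\chi\notin\Xi$ and $s=\floor{\gamma n/32}$. Choose $\bpi\in\cS_n$ and distinct positions $u_1,v_1,\dots,u_s,v_s$ uniformly at random, and put $x_i=(u_i,v_i,\pi_{u_i},\pi_{v_i})$. Applying each transposition $(u_i\,v_i)$ independently with probability $1/2$ leaves $\bpi$ uniform. Hence
\[ |\E\chi(F(\bpi))|\le\E\prod_{i=1}^s\frac{|1+\chi(R(x_i))|}{2}\le\E\prod_{i=1}^s\left(1-\frac{|1-\chi(R(x_i))|^2}{8}\right). \]
Given $x_1,\dots,x_{i-1}$, the rectangle $x_i$ is uniform among those avoiding the lines already used. At most $8sn^3$ quadruples use one of these lines, and degenerate quadruples contribute nothing to $\beta(\chi)$. So the conditional mean of $|1-\chi(R(x_i))|$ is at least $\gamma-16s/n\ge\gamma/2$. It follows that $|\E\chi(F(\bpi))|\le(1-\gamma^2/32)^s$. Fourier inversion now gives
\[ \delta\le\frac1{|G|}\sum_\chi|\E\chi(F(\bpi))|\le\frac{|\Xi|}{|G|}+e^{-\Omega(n)}, \]
which proves the claim.

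For any $u_0,a_0$, the array $(u,a)\mapsto-R(u_0,u,a_0,a)$ differs from $f$ by a function of $u$ plus a function of $a$. So it defines the same function $R$. Consequently $Z(x)$ is a signed sum of the $4t$ values $R(u_0,u,a_0,a)$, where $(u,a)$ runs over the cells of $x$. For uniform $x\in Y$, each of these cells is uniform in an $m\times m$ block. Averaging over $u_0,a_0\in[n]$, we obtain
\[ \E_{x\in Y}|1-\chi(Z(x))|\le4t\kappa^{-2}\beta(\chi)\le\tfrac18\qquad(\chi\in\Xi). \]
Thus $|\E_{x\in W}\chi(Z(x))|\ge1/2$ whenever $\chi\in\Xi$, $W\subseteq Y$ and $|W|\ge|Y|/4$. For such a set $W$,
\[ \Pr_{x,y\in W}[Z(x)=Z(y)]=\frac1{|G|}\sum_\chi|\E_{x\in W}\chi(Z(x))|^2\ge\frac\delta8, \]
so $W$ has a label class of size at least $\delta|Y|/32$. Therefore the label classes of $Y_0$ that are smaller than this contain fewer than $|Y|/4$ moves in total. Remove them to get $Y'$.
\end{IEEEproof}

A fan is only useful if it occurs in the code. The next lemma provides a set of cells in which \textit{every} small matching does.

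\begin{lemma}\label{lem:absorb}
Fix $t,h\ge1$, and let $\cC$ be a checksum code with $|\cC|\ge n!/n^{3t}$, where $n$ is sufficiently large. There are a frame of size $m=\floor{n/(4t+4h)}$ with $V_j=U_j+1$ for all $j$, and a set of \emph{good} cells, with the following properties. Only $O_{t,h}(n\log n)$ of the cells whose row and column belong to the frame are not good. Every matching of at most $h$ good cells is contained in a codeword.
\end{lemma}
\begin{IEEEproof}
Let $\btau_0,\dots,\btau_m$ be disjoint transpositions, generating a group $H$ of order $2^{m+1}$. For $\bpi\in\cC$, call $\btau_j$ \textit{frozen} if all words of $\cC\cap\bpi H$ agree with $\bpi$ in the two positions moved by $\btau_j$. If $r(\bpi)$ transpositions are frozen, then $|\cC\cap\bpi H|\le2^{m+1-r(\bpi)}$. Summing over cosets gives
\[ \sum_{\bpi\in\cC}2^{r(\bpi)}\le\sum_{\bpi\in\cC}\frac{|H|}{|\cC\cap\bpi H|}\le n!. \]
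By Jensen's inequality,
\begin{equation}\label{eq:frozen}
\E_{\bpi\in\cC}\,r(\bpi)\le3t\log_2n.
\end{equation}

Call the pairs of positions $\{2i-1,2i\}$ \textit{dominoes}. Choose uniformly at random disjoint sets $U,P,D_1,\dots,D_h$, where $U$ and $P$ are unions of $tm$ dominoes and each $D_i$ is a union of $2m$ dominoes. Independently choose a uniform $\bpi\in\cC$. Say that $D_i$ \textit{absorbs} $(u,p)\in U\times P$ if some codeword agrees with $\bpi\circ(u\,p)$ outside $D_i$.

Fix $i$ and take a uniform $(u,p)\in U\times P$. Put $\btau_0=(u\,p)$. Order the dominoes of $D_i$ at random, select a random position in each, and pair these positions consecutively to form $\btau_1,\dots,\btau_m$. The sequence $\btau_0,\dots,\btau_m$ is exchangeable and independent of $\bpi$. By \eqref{eq:frozen}, $\btau_0$ is frozen with probability at most $3t\log_2n/(m+1)$. If it is not frozen, then $D_i$ absorbs $(u,p)$. We can therefore fix the sets and $\bpi$ so that all but $O_{t,h}(n\log n)$ pairs $(u,p)$ are absorbed by every $D_i$. For each such absorbed pair, declare the cell $(u,\pi_p)$ good. Divide the dominoes of $U$ into $t$ groups of size $m$, and let $U_j$ and $V_j$ consist of the left and right positions of the $j$th group. Divide $\{\pi_p:p\in P\}$ arbitrarily into the column sets of the frame.

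Let $(u_i,\pi_{p_i})$, $1\le i\le h'$, be a matching of good cells with $h'\le h$. For each $i$ there is a codeword $\bpi\circ\bsigma_i$ such that $\bsigma_i(u_i)=p_i$ and $\bsigma_i$ moves only positions in $\{u_i,p_i\}\cup D_i$. These sets are disjoint, so
\[ F(\bpi\circ\bsigma_1\circ\dots\circ\bsigma_{h'})-F(\bpi)=\sum_i\bigl(F(\bpi\circ\bsigma_i)-F(\bpi)\bigr)=0. \]
If the sign is prescribed, every $\bsigma_i$ is even. In both cases $\bpi\circ\bsigma_1\circ\dots\circ\bsigma_{h'}$ is a codeword containing the matching.
\end{IEEEproof}

\subsection{Finding fans in large label classes}

Moves with the same label need not form a fan, because their source cells may share lines. The next lemma uses \eqref{eq:diff} to overcome this. Part (b) is needed only for Theorem~\ref{thm:dense}.

\begin{lemma}\label{lem:fan}
Fix $t\ge1$, $k\ge2$ and $0<\varepsilon\le1$. There is a constant $\Gamma=\Gamma(t,k)$ such that the following holds for all sufficiently large $m$. Let $Y'\subseteq Y$ with $|Y'|\ge\frac12|Y|$, and suppose that every label class of $Y'$ has size at least $\Gamma m^{(2-\varepsilon)t}$.
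\begin{enumerate}
\item[(a)] There is a $k$-fan all of whose cells are cells of moves in $Y'$. If $Y=X_K$, each of its rectangles has two adjacent rows.
\item[(b)] If $Y=X_C$ and $\varepsilon\le1/(2k-3)$, there is a probability distribution on $k$-fans such that $\Pr[T\subseteq S_l]=O_{t,k}(m^{-|T|})$ for every $l\in[k]$ and every set $T$ of cells.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\Lambda=32tk^2$ and $\Gamma=2\Lambda^{3t}$. Implied constants depend only on $t$ and $k$.

\textit{Step 1: spread pieces.} A \textit{restriction} $\rho$ assigns values to some of the $4t$ coordinates of a move, and leaves the others \textit{free}. For each index $j\in[t]$, the assigned coordinates of the $j$th rectangle must be of one of the following kinds:
\begin{center}
\begin{tabular}{c|l|l}
kind & assigned coordinates & weight\\ \hline
0 & none & $1$\\
1 & the two coordinates of one source cell & $\Lambda m$\\
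2 & any three & $\Lambda^2m$\\
3 & all four & $\Lambda^3m^{2-\varepsilon}$
\end{tabular}
\end{center}
Let $w(\rho)$ be the product of the $t$ weights. A restriction with no free coordinate has weight $w^*=\Lambda^{3t}m^{(2-\varepsilon)t}$.

Let $\cF\subseteq Y$ with $|\cF|>w^*$, and let $\cF(\rho)$ be the set of its members that agree with $\rho$. Choose $\rho$ to maximize $w(\rho)|\cF(\rho)|$, and call $\cF(\rho)$ a \textit{piece}. Comparison with the empty restriction shows that the piece is nonempty and that $\rho$ has a free coordinate. For every restriction $\rho'$ extending $\rho$, we have $|\cF(\rho')|/|\cF(\rho)|\le w(\rho)/w(\rho')$. Hence a uniform member of the piece has two properties.
\begin{enumerate}
\item[(S1)] A free coordinate takes any given value with probability at most $1/\Lambda$.
\item[(S2)] Any $p$ source cells, each with both coordinates free, take given values with probability at most $m^{-(1-\varepsilon)p}$.
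\end{enumerate}
For (S1) at an index of kind 0, sum the bound $1/(\Lambda m)$ over the $m$ values of the other coordinate of the same source cell. The remaining cases follow directly from the table.

From each label class of $Y'$, remove pieces one after another until at most $w^*$ moves remain. Each class has size at least $2w^*$, so these disjoint pieces cover at least $|Y|/4$ moves. There are at most $8^t$ possibilities for the set of assigned coordinates. We fix one of them for which the union $Y^*$ of the corresponding pieces satisfies $|Y^*|\ge\alpha|Y|$, where $\alpha=8^{-t}/4$. Let $Q\subseteq[t]$ be the set of its indices of kind 2.

\textit{Step 2: a random fan.} Write $Y=Y_Q\times Y_{\bar Q}$, separating the indices in $Q$ from the others. Call $z\in Y_{\bar Q}$ \textit{popular} if at least $\alpha|Y_Q|/2$ members of $Y^*$ have second component $z$. At least $\alpha|Y_{\bar Q}|/2$ elements are popular. Choose a popular $z$ uniformly. Then, independently for $l=1,\dots,k$, choose $x^l$ uniformly among the members of $Y^*$ with second component $z$, and choose $y^l$ uniformly in the piece containing $x^l$.

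For all $x\in Y$ and $x'\in Y_Q$,
\begin{equation}\label{eq:density}
\Pr[y^l=x]\le\frac{4}{\alpha^2|Y|},\qquad \Pr[x^l_Q=x'\mid z]\le\frac{2}{\alpha|Y_Q|}.
\end{equation}
Indeed, the first bound holds for $x^l$ by construction, and averaging over a piece preserves it.

The \textit{private lines} of $l$ are the four coordinates of each $x^l_j$ with $j\in Q$, together with all free coordinates of $y^l$. Let $E$ be the event that the list of private lines, taken over all $l$, has no repetition. The sets of the frame are disjoint, so at most $4t\binom{2k}{2}\le8tk^2$ pairs in the list can coincide. By (S1), a coincidence involving a coordinate of some $y^l$ has probability at most $1/\Lambda$. By \eqref{eq:density}, any other coincidence has probability $O(1/m)$. Hence $\Pr[E]\ge1/2$ for large $m$.

Suppose that $E$ holds. For $j\in Q$, the rectangles $y^l_j$ and $x^l_j$ differ in exactly one coordinate. Let $M^l_j$ be their difference rectangle. For $j\notin Q$, let $M^l_j=y^l_j$. The moves $x^l$ and $y^l$ lie in one piece and so have the same label. By \eqref{eq:diff},
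\[ Z(M^l)=Z(y^l)-\sum_{j\in Q}R(x^l_j)=\sum_{j\notin Q}R(z_j), \]
which does not depend on $l$.

The assigned source cells at indices of kinds 1 and 3 are cells of $z$, and are common to all the moves $M^l$. Every other source cell of $M^l$ lies on two private lines of $l$, and these come from sets of the frame not used by the common cells. Each move has at least one such \textit{private} source cell, since some coordinate is free. Therefore $M^1,\dots,M^k$ is a $k$-fan. Its cells are cells of the moves $x^l,y^l\in Y'$.

If $Y=X_K$, each row of a rectangle determines the other. By (S1), the free coordinate at an index of kind 2 must then be a column. So every difference rectangle inherits two adjacent rows. This proves (a).

\textit{Step 3: proof of (b).} We use the fan above, conditioned on $E$. By symmetry it is enough to treat $S_1$, which consists of the target cells of $M^1$ and the private source cells of $M^2,\dots,M^k$. We may assume that $|T|\le2tk$. There are $O(1)$ ways to say which cell of which rectangle $M^l_j$ each member of $T$ is. Fix one. Suppose that it prescribes $p_l$ cells of $M^l$ at indices outside $Q$, and $r_l$ cells of $M^l$ at indices in $Q$. Then $|T|=\sum_l(p_l+r_l)$.

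The $p_l$ cells are all source cells or all target cells of $y^l$, so they prescribe $2p_l$ distinct coordinates of $y^l$. For the $r_l$ cells we retain only the requirement on their inherited lines. This prescribes $r_l$ distinct assigned coordinates, which $x^l_Q$ and $y^l_Q$ have in common. As $\Pr[E]\ge1/2$, it suffices to show that these requirements have probability $O(m^{-|T|})$ without conditioning on $E$.

Choose $\lambda\in[k]$. By the first bound in \eqref{eq:density}, the requirements for $\lambda$ have probability $O(m^{-2p_\lambda-r_\lambda})$. Given $z$, the pairs $(x^l,y^l)$ are independent. By the second bound in \eqref{eq:density}, the requirements for $l=1$ have conditional probability $O(m^{-r_1})$. For $l\ge2$ the prescribed cells are private source cells, so (S2) also applies and gives $O(m^{-r_l-(1-\varepsilon)p_l})$. We use these conditional bounds for all $l\ne\lambda$.

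Let $p=\max_{l\ge2}p_l$. Taking first $\lambda=1$, and then $\lambda\ge2$ with $p_\lambda=p$, we obtain the bound $O(m^{-|T|-\Delta})$ for both
\[ \Delta=p_1-\varepsilon(k-1)p\qquad\text{and}\qquad\Delta=p-p_1-\varepsilon(k-2)p. \]
These two numbers have sum $(1-\varepsilon(2k-3))p\ge0$. So one of them is nonnegative, and (b) follows.
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:dense} and \ref{thm:kendall}}\label{sec:proof}

Throughout this section $n$ is sufficiently large. Smaller lengths only affect the constants.

\subsection{The upper bound in Theorem \ref{thm:main}, and Theorem \ref{thm:kendall}}

Let $\cC$ be a checksum code of size $\delta n!$ that is $(t,L)$-list-decodable in one of the two metrics. We may assume that $\delta\ge n^{-3t}$. Put $k=L+1$ and apply Lemma~\ref{lem:absorb} with $h=2tk$. Take $Y=X_C$ for the Cayley metric and $Y=X_K$ for the Kendall $\tau$-metric. The set $Y_0$ of moves in $Y$ all of whose cells are good has size $(1-o(1))|Y|$. Let $Y'\subseteq Y_0$ be given by Lemma~\ref{lem:labels}.

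Suppose that $\delta|Y|/32\ge\Gamma m^t$. Lemma~\ref{lem:fan}(a), with $\varepsilon=1$, then gives a $k$-fan all of whose cells are good. Since $|S_1|\le h$, some codeword contains $S_1$. Hence $L+1$ codewords lie in one ball of radius $t$ in the relevant metric, a contradiction. Therefore
\[ \delta<\frac{32\Gamma m^t}{|Y|}=\begin{cases}32\Gamma m^{-3t}&\text{in the Cayley metric},\\ 32\Gamma m^{-2t}&\text{in the Kendall $\tau$-metric}.\end{cases} \]
As $m=\Theta_{t,L}(n)$, this is the upper bound in Theorem~\ref{thm:main}. With $L=1$ and Proposition~\ref{prop:RS}, it also proves Theorem~\ref{thm:kendall}.

\subsection{The lower bound in Theorem \ref{thm:main}}

The case $t=1$ is Proposition~\ref{prop:RS}. For general $t$ we use the following consequence of the Lang--Weil bound.

\begin{lemma}[{\cite[Lemma 2.7]{bukh}}]\label{lem:BC}
For every $M$ there is a constant $c_M$ such that the following holds for all sufficiently large prime powers $q$. Let $s\le M$, and let each of $W,D\subseteq\bbF_q^s$ be the common zero set of at most $M$ polynomials over $\bbF_q$ of degree at most $M$. Then $|W\setminus D|\le c_M$ or $|W\setminus D|\ge q/2$.
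\end{lemma}

Take a prime $q$ with $n<q\le2n$. Consider vectors over $\bbF_q$ whose coordinates are indexed by $\bbF_q$, with standard basis $(\bm1_u)$. Let $\cE$ be the set of vectors of the form
\[ \sum_{j=1}^t\omega_j(\bm1_{u_j}-\bm1_{v_j}),\qquad \omega_j,u_j,v_j\in\bbF_q. \]
Then $|\cE|\le q^{3t}$, and $\bpi-\bsigma\in\cE$ whenever $d_C(\bpi,\bsigma)\le t$. Consider the components of the graph with edges $u_jv_j$. They divide the support of a member of $\cE$ into groups on which the entries sum to zero, of sizes $s_i\ge2$ with $\sum_i(s_i-1)\le t$. Conversely, spanning trees of such groups show that any nonzero vector with this property lies in $\cE$, and has a representation with all $u_j,v_j$ in its support.

Put $b=2t(3t+1)$. Let $\bm h$ be a vector of $3t$ independent uniformly random polynomials over $\bbF_q$ of degree less than $b$. Its values at any $b$ distinct points are independent and uniform in $\bbF_q^{3t}$. Define $\syn(e)=\sum_ue_u\bm h(u)$. Call a tuple $(e^0,\dots,e^{3t})$ of members of $\cE$ \textit{ascending} if, for each $i\ge1$, the support of $e^i$ is not contained in the union of the earlier supports. We can fix $\bm h$ so that
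\begin{enumerate}
\item[(i)] $\syn(e)\ne0$ for all nonzero $e\in\cE$;
\item[(ii)] $\syn$ is constant on at most $3q^{3t}$ ascending tuples.
\end{enumerate}
Indeed, $\cE$ has at most $q^{3t}/(q-1)$ nonzero members up to scalars, so (i) fails with probability at most $1/(q-1)$. In an ascending tuple, the $3t$ vectors $e^i-e^0$ are linearly independent and together use at most $b$ coordinates. So the expected number of tuples in (ii) is at most $q^{3t(3t+1)}q^{-9t^2}=q^{3t}$, and (ii) fails with probability at most $1/3$.

Let $\cE_z=\{e\in\cE:\syn(e)=z\}$. For each choice of the group sizes $s_i$, describe a nonzero member of $\cE_z$ by listing its support points and its entries, group by group. These lists form a set $W\setminus D$ as in Lemma~\ref{lem:BC}, with $M=O_t(1)$. Here $W$ imposes the zero sums and the equation $\syn(e)=z$. The set $D$ is the zero set of the product of all entries and all differences of listed points. Each vector has $O_t(1)$ descriptions. Hence either $|\cE_z|\le L_0(t)$ for a suitable constant $L_0(t)$, or $|\cE_z|=\Omega_t(q)$.

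We rule out the second case. By (i), each choice of the points $u_j,v_j$ gives at most one member of $\cE_z$. So only $O_t(1)$ members of $\cE_z$ are supported in any given set of at most $b$ points. If $|\cE_z|=\Omega_t(q)$, then choosing vectors one at a time gives $\Omega_t(q^{3t+1})$ ascending tuples in $\cE_z$. This contradicts (ii).

Finally, put $f(i,a)=a\bm h(i)$ and let $\cC$ be a largest fibre of $F$. Then $|\cC|\ge n!/(2n)^{3t}$. For each $\bsigma\in\cS_n$, the map $\bpi\mapsto\bpi-\bsigma$ sends the codewords within distance $t$ of $\bsigma$ injectively into a single set $\cE_z$. Thus $\cC$ is $(t,L_0(t))$-list-decodable, and Theorem~\ref{thm:main} is proved.

\subsection{Proof of Theorem \ref{thm:dense}}

Put $\varepsilon=1/(2k-3)$. A \textit{cluster} is a set of $k$ permutations that have the same checksum and the same sign and lie in one Cayley ball of radius $t$. We first cover a constant fraction of the symmetric group by disjoint clusters.

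\begin{lemma}\label{lem:pack}
There are constants $c\ge1$ and $0<\theta<1$, depending only on $t$ and $k$, such that the following holds for all sufficiently large $N$. If a checksum on $\cS_N$ takes some value with probability at least $cN^{-(2+\varepsilon)t}$, then some family of disjoint clusters covers at least $\theta N!$ permutations.
\end{lemma}
\begin{IEEEproof}
Take any frame of size $m=\floor{N/(2t)}$, and apply Lemma~\ref{lem:labels} with $Y_0=Y=X_C$. If $c$ is large enough, the label classes of $Y'$ have size at least $\Gamma m^{(2-\varepsilon)t}$. Draw a random fan from Lemma~\ref{lem:fan}(b), and then a uniform $\bsigma$ containing its source cells. This gives a random cluster $\{\bpi^1,\dots,\bpi^k\}$. Given the fan, $\bpi^l$ is uniform among the permutations containing $S_l$.

Take two independent copies of $\bpi^l$, and condition on their matchings $S$ and $S'$. The probability that the copies are equal is at most
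\[ \frac{(N-|S\cup S'|)!}{(N-|S|)!\,(N-|S'|)!}=O_{t,k}\left(\frac{N^{|S\cap S'|}}{N!}\right). \]
For each fixed $S'$, Lemma~\ref{lem:fan}(b) gives
\[ \E_S\,N^{|S\cap S'|}\le\sum_{T\subseteq S'}N^{|T|}\Pr[T\subseteq S]=O_{t,k}(1). \]
Therefore $\sum_{\bpi}\Pr[\bpi^l=\bpi]^2\le c'/N!$ for a constant $c'=c'(t,k)\ge1$.

Let $W$ be the union of a maximal family of disjoint clusters. Every cluster meets $W$, so the Cauchy--Schwarz inequality gives
\[ 1\le\sum_{l=1}^k\Pr[\bpi^l\in W]\le k\sqrt{c'|W|/N!}. \]
We can take $\theta=1/(c'k^2)$.
\end{IEEEproof}

Now let $|\cC|=\delta n!$, and let $\cC'\subseteq\cC$ have size at least $\eta|\cC|$ and minimum distance at least $2t+1$. Put
\[ \xi=\frac{\eta-1/k}{3},\qquad r=\left\lceil\frac{3t\ln n}{\theta}\right\rceil,\qquad N=\floor{\frac nr}. \]
It suffices to prove that $\xi\delta<cN^{-(2+\varepsilon)t}$. Suppose otherwise. Then $\xi\delta\ge n^{-3t}\ge(1-\theta)^r$.

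Choose $r$ disjoint blocks of $N$ positions. Let $H\cong\cS_N^r$ be the group that permutes positions within each block and fixes all other positions. Call a coset $\bpi H$ \textit{heavy} if it contains at least $\xi\delta|H|$ words of $\cC$. The other cosets contain at most $\xi|\cC|$ words of $\cC$ in total.

Identify a heavy coset with $\cS_N^r$. On it, $F$ is a constant plus $F_1+\dots+F_r$, where $F_i$ is a checksum on the $i$th factor. For a uniform element of the coset these summands are independent. The largest point probability of their sum is at most that of any one summand. Hence each $F_i$ takes some value with probability at least $\xi\delta$, and Lemma~\ref{lem:pack} gives a family of disjoint clusters in each factor.

Consider an element of the coset having at least one covered component. Take its first covered component and let it range over its cluster, keeping the other components fixed. This does not change which component is the first covered one. So we obtain disjoint clusters in $\cS_n$, which cover all but a fraction $(1-\theta)^r\le\xi\delta$ of the coset. Over all heavy cosets, at most $\xi|\cC|$ permutations are left uncovered.

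Each cluster is contained in $\cC$ or disjoint from it, and has at most one word of $\cC'$. Consequently
\[ |\cC'|\le\left(\frac1k+2\xi\right)|\cC|<\eta|\cC|. \]
This contradiction proves Theorem~\ref{thm:dense}.

\subsection{Checksums of short windows}

Some permutation codes use sums of functions of consecutive entries, such as descents~\cite{levenshtein} or adjacent pairs~\cite{yang}. Our bound extends to these.

\begin{corollary}
Fix $t,L\ge1$, and let $1\le w\le n$. In the definition of a checksum code, replace $F$ by $\sum_{i=1}^{n-w+1}f_i(\pi_i,\dots,\pi_{i+w-1})$, where the functions $f_i:[n]^w\to G$ are arbitrary. If the resulting code is $(t,L)$-list-decodable in the Cayley metric, then its size is $O_{t,L}(n!\,(w/n)^{3t})$.
\end{corollary}
\begin{IEEEproof}
Fix the entries in all positions not divisible by $w$. Each window contains exactly one of the remaining $N=\floor{n/w}$ positions. The codewords with these fixed entries therefore form a $(t,L)$-list-decodable checksum code of length $N$. By Theorem~\ref{thm:main}, its density is $O_{t,L}(N^{-3t})$. Now average over the fixed entries.
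\end{IEEEproof}

Thus windows of length $\Omega(n^{1/3})$ are necessary for such a code to have the order of the sphere-packing bound.

\begin{remark}
The restriction to checksum codes cannot simply be dropped. In the Kendall $\tau$-metric, the codes of~\cite{barg} are larger than Theorem~\ref{thm:kendall} allows by a factor of order $n^t$. In the Cayley metric, let $V$ be the size of a ball of radius $t$. Keep each permutation with probability $(2V^4)^{-1/3}$, and delete one word from every surviving set of four in a common ball. This leaves a $(t,3)$-list-decodable code of expected size $\Omega_t(n!/n^{8t/3})$, which exceeds the bound of Theorem~\ref{thm:main}. We have not determined the order of $C(n,3)$, nor that of $C^+(n,2t+1)$ for $t\ge2$. The latter lies between $n!/n^{4t-1}$ and $n!/n^{3t}$.
\end{remark}

\end{document}
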